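# Polynomial Minimax Rates for Locally Analytic Regression and Hazard Functionals of a Gaussian Covariate Under Missing-at-Random Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Gaussian covariate in a Hilbert space, with covariance $\Sigma$, and let the response be missing at random with a propensity bounded below near a target curve $x$. We ask how well a regression functional can be estimated at $x$ if it is only known to be real analytic on a ball around $x$. The minimax mean squared error has exponent $\gamma=\min\{s_*,(2-2q_*)/(2-q_*)\}$, in the $\limsup$ sense, where $q_*$ is the summability exponent of the eigenvalues of $\Sigma$ and $s_*$ measures the regularity of $x$. Quadratic functionals already give this exponent. For Brownian motion the rate is $n^{-2/3+o(1)}$ at the origin and $n^{-1/2+o(1)}$ at almost every path. For a conditional hazard whose density is jointly analytic in the covariate and $b$-Hölder in time, the exponent is $\min\{\gamma,2b/(2b+1)\}$. When $q_*\le1/2$, both exponents are attained by a local polynomial estimator of order $\lfloor\log n\rfloor$ that uses neither $\Sigma$ nor the propensity. For eigenvalues of order $j^{-a}$ with $1<a<2$, and regular targets, its regression exponent is $(a-1)\gamma$, which is optimal conditionally on the design.

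*Key words and phrases.* functional data analysis; analytic functional; conditional hazard function; local polynomial estimation; missing at random; minimax rate.

## 1. Introduction

Nonparametric estimation with a curve as covariate [9] is known to be slow. For Hölder functionals of an infinite-dimensional covariate, the minimax rates are typically logarithmic [5, 15, 16]. It is much less clear what happens when the functional is very smooth.

Let $F^x$ and $f^x$ be the conditional distribution function and density of a real response $Y$ given $X=x$. The conditional hazard is

$$h^x(y)=\frac{f^x(y)}{1-F^x(y)}.\tag{1}$$

The response is observed when $\delta=1$, under the missing-at-random (MAR) mechanism

$$\mathbb P(\delta=1\mid X,Y)=\pi(X).\tag{2}$$

Kenouza, Sadok, Mechab and Benaissa [13] estimate (1) by a local polynomial of order $\lfloor\log n\rfloor$ in one scalar locating function. Their Remark 4.4 suggests that analytic dependence on the covariate makes the functional bias negligible. This raises a question: **can analyticity remove the cost of an infinite-dimensional covariate, and what remains when it cannot?**

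The closest work is that of Jirak, Kneip, Meister and Pahl [12]. They obtain a polynomial pointwise rate for a local polynomial regression estimator of growing order. They assume that all Fréchet derivatives are bounded by one constant and, in the Gaussian case, that the eigenvalues decay exponentially. They give no lower bound, and Brownian motion is not covered.

Polynomial rates are also known under structural conditions on Wiener chaos expansions [3] or on interactions of scores [11]. Algebraic rates in global norms are known for maps that are holomorphic around the whole input set [1, 6, 18]. We assume analyticity on one ball only, of arbitrarily small radius, and single out no coordinate.

We prove three results.

- We determine the pointwise minimax exponent for every nondegenerate Gaussian covariate and every target, for regression and for the hazard. The whole analytic class has the exponent of the functional quadratic model [23]. For the hazard, the covariate costs nothing in the exponent exactly when $\gamma\ge2b/(2b+1)$.
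- When $q_*\le1/2$, we attain these exponents with the order $\lfloor\log n\rfloor$ of [13], without knowing the covariance or the propensity. Our estimator uses polynomials in the whole increment $X-x$, so it differs from the estimator of [13].
- For power-law spectra and regular targets, we show that the threshold $q_*=1/2$ is intrinsic to the design-conditional regression risk.

The main new ingredient is a sharp interpolation inequality for analytic functionals (Theorem 4.1). Its proof uses an analytic family in the manner of Stein [20]. The three-lines theorem was used to bound a statistical modulus, in another problem, in [17]. We also use the duality behind minimax linear estimation [2, 8], sparse Taylor approximation as in [6], and the small-ball method of [14].

Section 2 defines the estimator, Section 3 lists the assumptions, and Section 4 states the results. Section 5 contains the proofs. Section 6 interprets the exponent, and Section 7 concludes.

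## 2. Model and Estimator

Let $(X_i,Y_i,\delta_i)_{i\le n}$ be independent copies of $(X,Y,\delta)$, where $X$ takes values in a real, separable, infinite-dimensional Hilbert space $\mathcal H$. Fix $x\in\mathcal H$ and $R>0$, and put

$$U=(X-x)/R,\qquad \mathbb B=\{u:\|u\|\le 1/2\},\qquad I=\{i:\delta_i=1,\ U_i\in\mathbb B\}.$$

The design is $\mathcal D_n=(X_i,\delta_i)_{i\le n}$, and $P$ denotes the law of $U$.

Let $\mathcal A$ be the space of functions on $\{\|u\|<1\}$ of the form

$$g(u)=\sum_{k\ge0}A_k[u,\dots,u],\qquad \|g\|_{\mathcal A}:=\sup_k\|A_k\|<\infty .$$

Here $A_k$ is a symmetric $k$-linear form and $\|A_k\|$ is its operator norm. Every real analytic functional belongs to $\mathcal A$ after rescaling a small enough ball.

**Weights.** Let $p_n=\lfloor\log n\rfloor$. For $W\in\mathbb R^I$, with Euclidean norm $|W|$, define

$$B(W)=\sup\Big\{\Big|\sum_{i\in I}W_ig(U_i)-g(0)\Big|:\ \deg g\le p_n,\ \|g\|_{\mathcal A}\le1\Big\},$$

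$$W^\sigma=\operatorname*{arg\,min}_W\ \{B(W)^2+\sigma^2|W|^2\},\qquad \sigma\ge1.\tag{3}$$

Classical local polynomial weights minimize $|W|$ subject to $B(W)=0$. Exact reproduction is impossible in infinite dimension, so (3) penalizes the defect. The forms may be restricted to the span of the $U_i$. Hence (3) is a finite-dimensional, strictly convex problem determined by the inner products $\langle U_i,U_j\rangle$.

**Estimators.** We estimate $r(x)=\mathbb E[Y\mid X=x]$ and $F^x(y)$ by

$$\widehat r=\sum_{i\in I}W^1_iY_i,\qquad \widehat F=\sum_{i\in I}W_i^1\mathbf 1\{Y_i\le y\}.$$

Fix $b>0$. Let $K$ be bounded and supported on $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j<b$. Put $K_l(t)=2^lK(2^lt)$ for $l\ge0$, and $K_{-1}=0$. With $\sigma_l=2^{l(b+1/2)}$, set

$$\widehat f=\sum_{l\ge0:\ \sigma_l^2\le n}\ \sum_{i\in I}W_i^{\sigma_l}(K_l-K_{l-1})(y-Y_i),\qquad \widehat h=\frac{\widehat f}{\max(1-\widehat F,\eta_0)},\tag{4}$$

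where $\eta_0$ is the constant in (H4) below.

## 3. Assumptions

Fix $M\ge1$, $\pi_0>0$ and $\eta_0\in(0,1/2]$.

**(H1) Design:** $X\sim N(\mu,\Sigma)$, where $\Sigma$ is injective with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Coordinates are taken in the eigenbasis, and $v=x-\mu$.

**(H2) Missingness:** (2) holds, and $\pi\ge\pi_0$ on $x+R\mathbb B$.

**(H3) Regression model:** $\|r(x+R\,\cdot)\|_{\mathcal A}\le M$, and $\operatorname{Var}(Y\mid X)\le M^2$ on $x+R\mathbb B$.

**(H4) Hazard model:** For $\|u\|<1$ and $t\in J=[y-1,y+1]$,

$$f^{x+Ru}(t)=\sum_kA_k(t)[u,\dots,u].$$

Each function $t\mapsto A_k(t)[u_1,\dots,u_k]$ with $\|u_i\|\le1$ has $C^b(J)$ norm at most $M$. Moreover, $\|F^{x+R\,\cdot}(y)\|_{\mathcal A}\le M$ and $F^x(y)\le1-\eta_0$.

The $C^b$ norm is the maximum of the sup norms of the derivatives of order less than $b$ and the Hölder seminorm of the last of them. Define

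$$q_*=\inf\Big\{q\in(0,1]:\sum_j\lambda_j^q<\infty\Big\},\qquad s_*=\sup\Big\{s\in[0,1]:\sum_jv_j^2\lambda_j^{-s}<\infty\Big\},$$

$$\gamma=\min\Big\{s_*,\ \frac{2-2q_*}{2-q_*}\Big\}.\tag{5}$$

Let $\Pi_t$ be the projection on the coordinates with $\lambda_j\le t$. The last condition is used only where stated.

**(H5) Power law and regular target:** $\lambda_j\asymp j^{-a}$ for some $a>1$. In addition, either $s_*\ge(2a-2)/(2a-1)$, or $\|\Pi_tv\|^2=t^{s_*+o(1)}$ as $t\to0$.

**Remark 3.1.** No smoothness of $\pi$ is required, and the conditional law is unrestricted outside the ball. We do not use the theorems of [13], whose uniform eigenvalue condition (H7) cannot hold. Their rescaled locating variable lies in a fixed interval. The Chebyshev polynomials of that interval are bounded there but have exponentially large coefficients, so the smallest eigenvalue of the moment matrix tends to zero.

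## 4. Main Results

**Theorem 4.1 (Propagation of smallness).** *Assume (H1). For each $\gamma'\in[0,\gamma)$ there is a constant $C$ such that*

$$|g(0)|\le C\,\|g\mathbf 1_{\mathbb B}\|_{L^2(P)}^{\gamma'}\qquad\text{whenever }\|g\|_{\mathcal A}\le1.\tag{6}$$

*For $\gamma'>\gamma$ this fails, even among polynomials of degree at most two.*

Let $\mathcal R_n^{\rm reg}$ be the minimax mean squared error for $r(x)$ over (H3), and $\mathcal R_n^{\rm haz}$ that for $h^x(y)$ over (H4). In these two quantities $(\mu,\Sigma,\pi)$ is fixed, and estimators may depend on it.

**Theorem 4.2 (Minimax exponents).** *Under (H1) and (H2),*

$$\limsup_{n\to\infty}\frac{\log\mathcal R_n^{\rm reg}}{\log n}=-\gamma,\qquad \limsup_{n\to\infty}\frac{\log\mathcal R_n^{\rm haz}}{\log n}=-\min\Big\{\gamma,\frac{2b}{2b+1}\Big\}.$$

*The same holds if the models are restricted to functionals that are polynomials of degree at most two on the ball. Under (H5), both upper limits are limits.*

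**Theorem 4.3 (Unknown covariance and propensity).** *Assume (H1) and (H2). Put $\bar\gamma=\gamma$ if $q_*\le1/2$, and $\bar\gamma=\gamma(1-q_*)/q_*$ otherwise. For every $\varepsilon>0$ and all large $n$, with probability at least $1-e^{-\sqrt n}$,*

$$\sup_{\rm (H3)}\mathbb E\big[(\widehat r-r(x))^2\mid\mathcal D_n\big]\le n^{-\bar\gamma+\varepsilon},\qquad \sup_{\rm (H4)}\mathbb E\big[(\widehat h-h^x(y))^2\mid\mathcal D_n\big]\le n^{-\min\{\bar\gamma,\,2b/(2b+1)\}+\varepsilon}.$$

*The same bounds hold for the unconditional worst-case risks.*

**Theorem 4.4 (Rough covariates).** *Assume (H1), (H2) and (H5) with $1<a<2$, so that $\bar\gamma=(a-1)\gamma$. For every $\varepsilon>0$, with probability tending to one, there is a polynomial $g$ such that*

$$\|g\|_{\mathcal A}\le1,\qquad g(U_1)=\dots=g(U_n)=0,\qquad g(0)\ge n^{-\bar\gamma/2-\varepsilon}.$$

*On this event, every estimator of $r(x)$ has worst-case conditional risk over (H3) at least $n^{-\bar\gamma-2\varepsilon}$.*

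**Remark 4.5.** A polynomial minimax rate exists if and only if $q_*<1$ and $s_*>0$. In the Gaussian setting in which [12] obtains a polynomial rate, $q_*=0$ and $s_*=1$. There Theorem 4.3 gives $n^{-1+o(1)}$, over a larger class of functionals.

**Remark 4.6.** The proof of Theorem 4.3 uses Gaussianity only through a lower bound on the complete-case law of $U$. The theorem therefore holds for any design whose complete-case law dominates a multiple of a Gaussian law on $\mathbb B$, with the exponents of that Gaussian law.

## 5. Proofs

Rescaling changes neither $q_*$ nor $s_*$, so we take $R=1$. Then $P=N(-v,\Sigma)$. Constants $c,C$ and terms $o(1)$ are uniform in $g$ and over the models.

### 5.1. Reduction to a modulus of continuity

For $\sigma\ge1$, call $Z=\phi(Y)$ an *$(S,\sigma)$-response* if two conditions hold on $\mathbb B$. First, $\mathbb E[Z\mid U]=r_Z(U)$ with $\|r_Z\|_{\mathcal A}\le S$. Second, $\operatorname{Var}(Z\mid U)\le S^2\sigma^2$. Define

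$$\omega(\eta)=\sup\{|g(0)|:\|g\|_{\mathcal A}\le1,\ \|g\mathbf 1_{\mathbb B}\|_{L^2(P)}\le\eta\},$$

$$\omega_n(\sigma)=\sup\Big\{|g(0)|:\|g\|_{\mathcal A}\le1,\ \sum_{i\in I}g(U_i)^2\le\sigma^2\Big\}.$$

Both are at most $1$.

**Lemma 5.1.** *Let $Z$ be an $(S,\sigma)$-response.*

*(a) The conditional mean squared error of $\sum_IW_i^\sigma Z_i$ for $r_Z(0)$, given $\mathcal D_n$, is at most $CS^2\omega_n(\sigma)^2$.*

*(b) There is an estimator, depending only on $\sigma$ and $(\mu,\Sigma,\pi)$, with mean squared error at most $CS^2\omega(\sigma/\sqrt n)^2$.*

*Proof.* Let $T$ be a linear map from $\mathcal A$ to a Hilbert space $E$. Give $\mathcal A\times E$ the norm $\max(\|g\|_{\mathcal A},\|e\|/\eta)$. Extend the functional $(g,Tg)\mapsto g(0)$ from the graph of $T$ by the Hahn–Banach theorem. This yields $w\in E$ with

$$\sup_{\|g\|_{\mathcal A}\le1}|\langle w,Tg\rangle-g(0)|+\eta\|w\|\le\sup\{|g(0)|:\|g\|_{\mathcal A}\le1,\ \|Tg\|\le\eta\}.\tag{7}$$

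(a) Take $Tg=(g(U_i))_{i\in I}$ and $\eta=\sigma$. By (7), the minimum in (3) is at most $\omega_n(\sigma)^2$. By (2), conditioning on $\delta_i$ does not alter the law of $Y_i$ given $X_i$. The conditional variance is therefore at most $S^2\sigma^2|W^\sigma|^2$.

On $\mathbb B$, the function $r_Z$ differs from its Taylor polynomial of degree $p_n$ by at most $S2^{-p_n}\le2Sn^{-1/2}$. Since $\sum_i|W^\sigma_i|\le\sqrt n\,|W^\sigma|$, the bias is at most $S(B(W^\sigma)+2|W^\sigma|)$.

(b) Take $Tg=g\mathbf 1_{\mathbb B}\in L^2(P)$ and $\eta=\sigma/\sqrt n$. Use the estimator $n^{-1}\sum_Iw(U_i)Z_i/\pi(X_i)$. Its mean is $\langle w,Tr_Z\rangle$. Since $|r_Z|\le2S$ on $\mathbb B$, its variance is at most $5S^2\sigma^2\|w\|^2/(n\pi_0)$. Now apply (7). □

**Lemma 5.2.** *Let $\beta\in[0,1]$ and $\Delta\ge0$. Suppose that, for all $\sigma\ge1$, we have estimators of $r_Z(0)$ with root mean squared error at most $SD\{(\sigma^2/n)^{\beta/2}+\Delta\}$ for every $(S,\sigma)$-response, where $D\ge1$. Combine them as in (4). Under (H4), the resulting hazard estimator has root mean squared error at most*

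$$CD\big\{n^{-\min\{\beta,\,2b/(2b+1)\}/2}\log n+\Delta\big\}.$$

*The same holds conditionally on $\mathcal D_n$.*

*Proof.* The moment conditions on $K$ give $|\int(K_l-K_{l-1})(y-t)\phi(t)\,dt|\le C2^{-lb}\|\phi\|_{C^b}$. Apply this to each form $A_k(t)$. Since $f^z\le2M$ on $J$ for $z\in x+\mathbb B$, the variable $(K_l-K_{l-1})(y-Y)$ is a $(C2^{-lb},\sigma_l)$-response.

Level $l$ thus contributes at most $CD2^{-lb}\{(\sigma_l^2/n)^{\beta/2}+\Delta\}$. The first term is geometric in $l$, so it is largest at an endpoint. Its endpoint values have orders $n^{-\beta/2}$ and $n^{-b/(2b+1)}$. Stopping the telescoping sum in (4) adds a bias $O(n^{-b/(2b+1)})$.

Finally, $\mathbf 1\{Y\le y\}$ is an $(M,1)$-response, and

$$|\widehat h-h^x(y)|\le\eta_0^{-1}|\widehat f-f^x(y)|+M\eta_0^{-2}|\widehat F-F^x(y)|.\qquad\square$$

### 5.2. Localization by a Gaussian tilt

In Sections 5.2–5.4 we assume $\gamma>0$. Fix $q\in(q_*,1)$ and $s\in(0,s_*)$, and put

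$$\gamma_0=\min\Big\{s,\frac{2-2q}{2-q}\Big\},\qquad \kappa=\min\{s,1-q\}.$$

With $L=\log n$, set

$$\theta=L^{1+\kappa},\qquad \rho=L^{-\kappa/3},\qquad k_n=\big\lceil L/\sqrt{\log L}\,\big\rceil.$$

Then $\theta^q+\theta^{1-s}=o(L)$ and $k_n=o(L)$, while $\rho^{k_n}$ is smaller than every power of $1/n$.

Let $Q$ be the probability measure with $dQ/dP\propto e^{-\theta\|u\|^2/2}$, and write $\|\cdot\|_Q$ for its $L^2$ norm. Under $Q$,

$$u_j=m_j+\sqrt{\tau_j/\theta}\;G_j,\qquad \tau_j=\frac{\theta\lambda_j}{1+\theta\lambda_j},\qquad m_j=-(1-\tau_j)v_j,$$

with independent standard normal $G_j$. Define

$$\Gamma^2=\sum_j\tau_j^{q-1}(u_j-m_j)^2=\theta^{-1}\sum_j\tau_j^qG_j^2,\qquad \mathcal T=\{u:\|m\|+2\Gamma\le\rho\}.$$

Then $\mathcal T\subset\{\|u\|\le\rho\}\subset\mathbb B$ for large $n$.

We use Gaussian hypercontractivity [10, Ch. 5]: a polynomial of degree at most $k$ in Gaussian variables satisfies $\|g\|_{L^t}\le(t-1)^{k/2}\|g\|_{L^2}$ for $t\ge2$.

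**Lemma 5.3.** *For large $n$:*

*(a) $\sum_j\tau_j^q\le C\theta^q$ and $\sum_jm_j^2\tau_j^{-s}\le C\theta^{-s}$.*

*(b) $P\ge n^{-o(1)}Q$.*

*(c) $(\mathbb E_Q\Gamma^k)^{1/k}\le C\theta^{(q-1)/2}+C\sqrt{k/\theta}$ for $k\ge1$, and $Q(\mathcal T^c)\le\exp(-cL^{1+\kappa/3})$.*

*(d) $\|g\|_Q\le2\|g\mathbf 1_{\mathcal T}\|_Q$ for every polynomial $g$ of degree at most $k_n$.*

*Proof.* For (a), use $\tau_j\le\theta\lambda_j$ and

$$(1-\tau_j)^2\tau_j^{-s}\le\big((1-\tau_j)/\tau_j\big)^s=(\theta\lambda_j)^{-s}.$$

For (b), note that $dQ/dP\le1/\mathcal Z$, where $\mathcal Z=\mathbb E_Pe^{-\theta\|u\|^2/2}$ satisfies

$$-2\log\mathcal Z=\sum_j\log(1+\theta\lambda_j)+\sum_j\frac{\theta v_j^2}{1+\theta\lambda_j}\le C(\theta^q+\theta^{1-s}).$$

As a function of $(G_j)$, $\Gamma$ is $\theta^{-1/2}$-Lipschitz, and its mean is at most $C\theta^{(q-1)/2}$. Also $\|m\|+\mathbb E_Q\Gamma\le C\theta^{-\kappa/2}=o(\rho)$ and $\theta\rho^2=L^{1+\kappa/3}$. Gaussian concentration gives (c).

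Finally, Hölder's inequality and hypercontractivity give

$$\|g\mathbf 1_{\mathcal T^c}\|_Q\le3^{k_n/2}Q(\mathcal T^c)^{1/4}\|g\|_Q\le\tfrac12\|g\|_Q,$$

which proves (d). □

### 5.3. The three-lines bound

Extend the forms $A_k$ multilinearly to the complexification of $\mathcal H$. Splitting $w$ into real and imaginary parts gives

$$|A_k[w,\dots,w]|\le\|A_k\|\,(\sqrt2\,\|w\|)^k.\tag{8}$$

**Lemma 5.4.** *If $\deg g\le k_n$ and $\|g\|_{\mathcal A}\le1$, then $|g(0)|\le n^{o(1)}\|g\|_Q^{\gamma_0}$.*

*Proof.* Composing $g$ with the projection on the first $d$ coordinates preserves $g(0)$ and the hypotheses. These compositions converge to $g$ in $L^2(Q)$. We may therefore assume that $g$ depends on finitely many coordinates, provided the bounds do not depend on their number. Below, $j$ ranges over these coordinates.

For $0\le\operatorname{Re}\zeta\le1$, put

$$\alpha_j(\zeta)=(\tau_j/2)^{(1-\gamma_0-\zeta)/2},\qquad \beta_j(\zeta)=(\tau_j/2)^{(1-q/2)(1-\gamma_0-\zeta)},$$

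$$V_j(\zeta)=(1-\alpha_j)m_j+\sqrt{(1-\beta_j)\tau_j/\theta}\;G_j,\qquad \Phi(\zeta)=\mathbb E\,g(V(\zeta)).$$

Odd moments of $G_j$ vanish, so $\Phi$ does not depend on the choice of square roots. It is a polynomial in the $\alpha_j$ and $\beta_j$, hence holomorphic and bounded on the strip. At $\zeta=1-\gamma_0$ we have $V=0$, so $\Phi(1-\gamma_0)=g(0)$.

*The line $\operatorname{Re}\zeta=1$.* We have $\gamma_0\le s$ and $(1-q/2)\gamma_0\le1-q$. Hence $|1-\alpha_j|^2\le8\tau_j^{-s}$ and $|1-\beta_j|\le4\tau_j^{q-1}$, and so $\|V\|\le C\theta^{-s/2}+2\Gamma$.

By Lemma 5.3(c) and $k_n/\theta\to0$, we have $(\mathbb E\|V\|^k)^{1/k}\le2^{-3/2}$ for all $1\le k\le k_n$ when $n$ is large. Then (8) gives $|\Phi(\zeta)|\le\sum_k2^{-k}\le2$.

*The line $\operatorname{Re}\zeta=0$.* Put $c_j=\alpha_jm_j\sqrt{\theta/\tau_j}$. We have $(2-q)(1-\gamma_0)\ge q$ and $\gamma_0\le s$, so

$$|\beta_j|^2\le(\tau_j/2)^q\le2^{-q},\qquad |c_j|^2\le\theta m_j^2\tau_j^{-s}.\tag{9}$$

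Expand $g$ in the Hermite polynomials $He_k$ of the standardized coordinates:

$$g\big((m_j+\sqrt{\tau_j/\theta}\,z_j)_j\big)=\sum_\nu g_\nu\prod_jHe_{\nu_j}(z_j),\qquad \|g\|_Q^2=\sum_\nu g_\nu^2\,\nu!.$$

The numbers $e_{jk}=\mathbb E\,He_k(-c_j+\sqrt{1-\beta_j}\,G_j)$ have generating function

$$\sum_ke_{jk}\frac{t^k}{k!}=\exp(-c_jt-\beta_jt^2/2).$$

Monomials are orthogonal for the weight $e^{-|t|^2}$ on $\mathbb C$. Therefore

$$\sum_k\frac{|e_{jk}|^2}{k!}=\frac1\pi\int_{\mathbb C}\big|e^{-c_jt-\beta_jt^2/2}\big|^2e^{-|t|^2}\,dA(t)\le(1-|\beta_j|^2)^{-1/2}\exp\Big(\frac{|c_j|^2}{1-|\beta_j|}\Big).$$

For the last step, rotate $t$ so that $\beta_j\ge0$ and evaluate the two real Gaussian integrals.

Now $\Phi=\sum_\nu g_\nu\prod_je_{j\nu_j}$. The Cauchy–Schwarz inequality, (9) and Lemma 5.3(a) give

$$|\Phi(\zeta)|\le\|g\|_Q\exp\Big(C\sum_j(|\beta_j|^2+|c_j|^2)\Big)\le\|g\|_Q\,e^{C(\theta^q+\theta^{1-s})}=n^{o(1)}\|g\|_Q.$$

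Hadamard's three-lines theorem at $\zeta=1-\gamma_0$ completes the proof. □

### 5.4. Stability of the empirical design

**Lemma 5.5.** *Fix $\xi\in(0,1)$ and put $t_0=(1-\xi)(1-q)/(2q)$. For large $n$, with probability at least $1-e^{-\sqrt n}$,*

$$\omega_n(\sigma)\le n^{o(1)}\big(\sigma n^{-1/2}+n^{-t_0}\big)^{\gamma_0}\qquad\text{for all }\sigma\ge1.$$

*Proof. Step 1: approximation on $\mathcal T$.* Let $l_j=\lceil\log_2(1/\tau_j)\rceil\ge1$ and $N=\lfloor(1-\xi)q^{-1}\log_2n\rfloor$. Let $\mathcal V$ be the span of the monomials $(u-m)^\nu$ with $|\nu|\le k_n$ and $\sum_j\nu_jl_j\le N$. Since $2^{-ql_j}\le\min(\tau_j^q,2^{-q})$,

$$\dim\mathcal V\le2^{qN}\prod_j(1-2^{-ql_j})^{-1}\le n^{1-\xi}e^{C\theta^q}=n^{1-\xi+o(1)}.$$

Let $\|g\|_{\mathcal A}\le1$, and let $\tilde g$ be its Taylor polynomial of degree $k_n$. On $\mathcal T$ we have $|g-\tilde g|\le\rho^{k_n}$. For $u\in\mathcal T$, consider

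$$\phi(\zeta)=\tilde g\Big(m+\big(\zeta^{l_j}(u_j-m_j)\big)_j\Big),\qquad |\zeta|<\varrho:=2^{(1-q)/2}.$$

Here $|\zeta|^{2l_j}\le2\tau_j^{q-1}$, so the argument of $\tilde g$ has norm at most $\rho$. By (8), $\phi$ is holomorphic and bounded by $2$.

Let $g^\circ(u)$ be the sum of the Taylor coefficients of $\phi$ of order at most $N$. This defines an element $g^\circ\in\mathcal V$. Cauchy's estimates give

$$\sup_{\mathcal T}|\tilde g-g^\circ|\le C\varrho^{-N}\le Cn^{-t_0}.\tag{10}$$

*Step 2: a lower bound on $\mathcal V$.* For nonzero $\psi\in\mathcal V$, put $E_\psi=\{u\in\mathcal T:|\psi(u)|\ge\|\psi\|_Q/2\}$. The Paley–Zygmund inequality, hypercontractivity and Lemma 5.3(c) give

$$Q(E_\psi)\ge\tfrac9{16}\,9^{-k_n}-Q(\mathcal T^c)\ge\tfrac12\,9^{-k_n}.$$

By (H2) and Lemma 5.3(b), $\mathbb P(U\in E_\psi,\delta=1)\ge d_n$, where $d_n=n^{-o(1)}$ does not depend on $\psi$.

Each of these events is a fixed event intersected with a union of two half-spaces in the vector of monomials. Their shatter coefficient is thus at most $(n+1)^{2(\dim\mathcal V+1)}$. The Vapnik–Chervonenkis inequality [7, Thm. 12.5] bounds the probability that some empirical frequency deviates by more than $d_n/2$ by

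$$8(n+1)^{2(\dim\mathcal V+1)}e^{-nd_n^2/128}\le e^{-\sqrt n}.$$

Outside this event,

$$\frac1n\sum_{i\in I,\ U_i\in\mathcal T}\psi(U_i)^2\ge\frac{d_n}8\|\psi\|_Q^2\qquad\text{for all }\psi\in\mathcal V.\tag{11}$$

*Step 3: conclusion.* Suppose also that $\sum_Ig(U_i)^2\le\sigma^2$. Lemma 5.3(d), (10) and (11) give

$$\|\tilde g\|_Q\le2\|g^\circ\|_Q+Cn^{-t_0}\le n^{o(1)}\big(\sigma n^{-1/2}+n^{-t_0}\big).$$

Apply Lemma 5.4 to $\tilde g$, noting that $\tilde g(0)=g(0)$. □

### 5.5. Quadratic alternatives

**Lemma 5.6.** *Let $\gamma<\gamma'<1$. For arbitrarily small $\eta>0$ there is a polynomial $g$ of degree at most two such that*

$$\|g\|_{\mathcal A}\le1,\qquad \mathbb E\,g(U)^2\le\eta^2,\qquad g(0)\ge\eta^{\gamma'}/2.$$

*It depends only on the coordinates with $\lambda_j\le\eta$. Under (H5), such a polynomial exists for every small $\eta$.*

*Proof.* Suppose first that $\gamma=s_*$. Then $\|\Pi_tv\|^2\ge t^{\gamma'}$ for arbitrarily small $t$. Otherwise, summing over dyadic ranges of eigenvalues would give $\sum v_j^2\lambda_j^{-s}<\infty$ for all $s<\gamma'$. Take

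$$g(u)=\langle u+v,\Pi_tv\rangle/\|\Pi_tv\|,\qquad\eta=\sqrt t.$$

Then $\mathbb E\,g(U)^2\le t$ and $g(0)=\|\Pi_tv\|$, which is at most $1$ for small $t$.

Suppose next that $\gamma=(2-2q_*)/(2-q_*)$. Write $\gamma'=(2-2q')/(2-q')$ with $0<q'<q_*$. Dyadic summation shows in the same way that $\operatorname{tr}(\Pi_t\Sigma)\ge t^{1-q'}$ for arbitrarily small $t$. Put

$$S=\mathbb E\|\Pi_tU\|^2=\operatorname{tr}(\Pi_t\Sigma)+\|\Pi_tv\|^2\ge t^{1-q'}.$$

We have

$$\operatorname{Var}\|\Pi_tU\|^2=\sum_{\lambda_j\le t}(2\lambda_j^2+4\lambda_jv_j^2)\le4tS.$$

The polynomial

$$g(u)=\frac{t^{1-q'}}{2S}\big(S-\|\Pi_tu\|^2\big)$$

has the required properties with $\eta^2=t^{2-q'}$.

Under (H5), use the second construction if $s_*\ge(2a-2)/(2a-1)$, and the first otherwise. The relevant inequality then holds for all small $t$. □

When $\gamma=1$, the constant $g=\eta$ plays the same role, with $\gamma'=1$.

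### 5.6. Proof of Theorem 4.1

Let $\|g\|_{\mathcal A}\le1$ and $\eta=\|g\mathbf 1_{\mathbb B}\|_{L^2(P)}$. Let $\tilde g$ be the Taylor polynomial of degree $k_n$. By Lemma 5.3(b) and (d),

$$\|\tilde g\|_Q\le2\|g\mathbf 1_{\mathcal T}\|_Q+2\rho^{k_n}\le n^{o(1)}(\eta+1/n).$$

Lemma 5.4 then gives $|g(0)|\le n^{o(1)}(\eta+1/n)^{\gamma_0}$ for all large $n$. Here $n$ is a free parameter.

For small $\eta>0$, take $n=\lceil1/\eta\rceil$. For $\eta=0$, let $n\to\infty$. For $\eta$ bounded below, use $|g(0)|\le1$. Choosing $(q,s)$ so that $\gamma_0>\gamma'$ proves (6). Its failure above $\gamma$ follows from Lemma 5.6, or from constants when $\gamma=1$. □

### 5.7. Proof of Theorem 4.2

*Upper bounds.* These are trivial if $\gamma=0$. Otherwise (6) gives $\omega(\eta)\le C\eta^{\gamma'}$ for each $\gamma'<\gamma$. Apply Lemma 5.1(b), and then Lemma 5.2 with $\beta=\gamma'$ and $\Delta=0$.

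*Lower bounds.* We use the two-point method [21, Thm. 2.2]: a bounded Kullback–Leibler divergence between two hypotheses forces a mean squared error of the order of their squared separation. We may reveal all responses to the estimator. Take $g$ and $\eta$ from Section 5.5, and $n=\lfloor\eta^{-2}\rfloor$.

For regression, compare $Y=g(U)+\epsilon$ with $Y=-g(U)+\epsilon$, where $\epsilon$ is standard normal and independent of $(X,\delta)$. The divergence is at most $2n\eta^2\le2$. Hence $\mathcal R_n^{\rm reg}\ge cn^{-\gamma'}$.

For the hazard, choose a smooth even function $\psi$, supported in $(-1,1)$, with $\int\psi=0$ and $\psi(0)=1$. Compare the density $\frac12\mathbf 1_J$ with

$$f^{x+u}(t)=\tfrac12\mathbf 1_J(t)+c\,g(u)\,\psi(t-y)\,\mathbf 1\{\|u\|<1\}.$$

For small $c$, both satisfy (H4), with $F^z(y)=1/2$ for all $z$. The divergence is at most $Cn\eta^2$, and the hazards at $(x,y)$ differ by $2cg(0)$. Hence $\mathcal R_n^{\rm haz}\ge cn^{-\gamma'}$.

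Replacing $g(u)\psi(t-y)$ by $\ell^b\psi((t-y)/\ell)$, with $\ell=n^{-1/(2b+1)}$, gives $\mathcal R_n^{\rm haz}\ge cn^{-2b/(2b+1)}$ for every $n$.

All these alternatives have degree at most two on the ball. Let $\gamma'\downarrow\gamma$. Under (H5), the bounds hold for every large $n$. □

### 5.8. Proof of Theorem 4.3

If $\gamma=0$, use $\omega_n\le1$ in Lemmas 5.1(a) and 5.2. Otherwise, on the event of Lemma 5.5, Lemma 5.1(a) bounds the conditional root mean squared error for an $(S,\sigma)$-response by

$$Sn^{o(1)}\big\{(\sigma^2/n)^{\gamma_0/2}+n^{-t_0\gamma_0}\big\}.$$

Take $\sigma=1$ for regression, and apply Lemma 5.2 for the hazard. As $(q,s,\xi)\to(q_*,s_*,0)$, the exponent $\gamma_0\min(1,2t_0)$ tends to $\bar\gamma$. This proves the conditional bounds.

Off the event, $\omega_n\le1$ bounds both conditional risks by $C\log^2n$. The unconditional bounds follow. □

### 5.9. Proof of Theorem 4.4

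We take a quadratic alternative and cancel its values at the sample points by a small polynomial of high degree.

Fix an integer $k\ge3$ and $\gamma'\in(\gamma,1)$. Put

$$d=\lceil n^{1/(k-1)}\rceil,\qquad N=d^k,\qquad\eta=d^{-1-(a-1)k/2}.$$

Let $g_0$ be given by Lemma 5.6 for this $\eta$, and set $y_i=g_0(U_i)$. Hypercontractivity with $t=\log n$ gives $\max_i|y_i|\le C\eta\log n$ with probability tending to one.

*Independent blocks.* Split the first $k(d+1)$ coordinates into $k$ blocks of size $d+1$. Since $\eta=o(d^{-a})$, the polynomial $g_0$ does not involve them.

In each block, divide the coordinates by $\sqrt{\lambda_j}$ and project onto a $d$-dimensional subspace orthogonal to the resulting mean. This defines linear maps $z_l:\mathcal H\to\mathbb R^d$ of norm at most $Cd^{a/2}$. The vectors $z_l(U_i)$ are independent standard Gaussian, and independent of $(y_i)$. Write

$$z_1(U_i)\otimes\dots\otimes z_k(U_i)=\varrho_i\Xi_i,\qquad\varrho_i=\prod_l\frac{\|z_l(U_i)\|}{\sqrt d}.$$

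With probability tending to one, $\min_i\varrho_i\ge2^{-k}$.

*The Gram matrix.* Let $\Xi$ be the $N\times n$ matrix with columns $\Xi_i$. The columns are independent and isotropic, with norm $\sqrt N$. For such a matrix, [22, Thm. 5.62] states that

$$\mathbb E\|N^{-1}\Xi^\top\Xi-\mathrm{Id}\|\le C\sqrt{\frac{\mathfrak m\log n}N},\qquad \mathfrak m=\frac1N\,\mathbb E\max_i\sum_{j\ne i}\langle\Xi_i,\Xi_j\rangle^2.$$

Each $\langle\Xi_i,\Xi_j\rangle/\sqrt N$ is a product of $k$ uniformly subgaussian variables. Hence $\mathfrak m\le Cn(\log n)^k$. Since $N\ge nd$, we get $\Xi^\top\Xi\succeq(N/2)\,\mathrm{Id}$ with probability tending to one.

*Interpolation.* Put $\tilde y_i=y_i/\varrho_i$ and $T=\Xi(\Xi^\top\Xi)^{-1}\tilde y$. Define

$$g_1(u)=\langle T,z_1(u)\otimes\dots\otimes z_k(u)\rangle.$$

Then $g_1(U_i)=y_i$ for all $i$, and $g_1(0)=0$.

To bound $g_1$, multiply the vectors $z_1(U_i)$ by independent random signs. This preserves the joint law and the events above. Its effect on $T$ is to multiply the entries of $\tilde y$ by the same signs.

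For a unit vector $e\in\mathbb R^N$ we have $|(\Xi^\top\Xi)^{-1}\Xi^\top e|^2\le2/N$. By Hoeffding's inequality, $\langle T,e\rangle$ is therefore subgaussian in the signs, with variance proxy $2\max_i\tilde y_i^2/N$.

Take a union bound over products of $1/(2k)$-nets of the $k$ unit spheres. There are at most $(1+4k)^{kd}$ such products, and the supremum over the spheres is at most twice the maximum over the nets. Thus, with probability tending to one,

$$\sup_{|e_1|=\dots=|e_k|=1}|\langle T,e_1\otimes\dots\otimes e_k\rangle|\le C\sqrt{d/N}\;\eta\log n.$$

Symmetrization does not increase the norm of a form, so

$$\|g_1\|_{\mathcal A}\le Cd^{ak/2}d^{(1-k)/2}\eta\log n=Cd^{-1/2}\log n\to0.$$

The polynomials $g_0$ and $g_1$ have no homogeneous degree in common. Hence $g=g_0-g_1$ has norm at most one. It vanishes at every $U_i$, and $g(0)\ge\eta^{\gamma'}/2$. Taking $k$ large and $\gamma'$ close to $\gamma$ gives the stated size of $g(0)$.

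With standard normal errors, the regression functionals $g$ and $-g$ give the same conditional law of the data. One of the two conditional risks is therefore at least $g(0)^2$. □

## 6. The Bias–Variance Trade-Off

The two terms in (5) have an informal reading. Suppose that $\lambda_j\asymp j^{-a}$ and that a bias correction uses $d$ coordinates.

Correcting the linear term leaves a squared bias of about $d^{-as_*}$, at a variance of about $d^{a(1-s_*)}/n$. Balancing gives $n^{-s_*}$. This is the kind of trade-off found for prediction in the functional linear model [4].

Even at $x=\mu$, the uncorrected coordinates have squared norm close to $d^{1-a}$. A quadratic functional of them looks almost like an intercept. The squared bias is then $d^{2-2a}$, the variance is $d/n$, and balancing gives $n^{-(2a-2)/(2a-1)}$. Theorem 4.1 shows that all higher degrees together do not worsen these exponents.

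For almost every $x$ drawn from the law of $X$ we have $s_*=1-q_*$. Indeed, $\sum_j\lambda_j^{1-s}G_j^2$ converges almost surely exactly when $\sum_j\lambda_j^{1-s}$ does. For power-law spectra, such an $x$ also satisfies (H5), by the strong law of large numbers.

**Table 1.** The minimax exponent $\gamma$.

| Covariate | $x=\mu$ | Almost every $x$ |
|---|---|---|
| Brownian motion in $L^2[0,1]$ | $2/3$ | $1/2$ |
| $\lambda_j\asymp j^{-a}$ | $(2a-2)/(2a-1)$ | $(a-1)/a$ |
| $\lambda_j\le Ce^{-j^c}$, $c>0$ | $1$ | $1$ |

For example, take a Brownian covariate and $b=1$. The conditional hazard at $x=0$ can be estimated at rate $n^{-2/3+o(1)}$. This is the exponent for a Lipschitz hazard with no covariate.

## 7. Conclusion

For a Gaussian covariate, local analyticity gives the pointwise minimax exponent of quadratic regression. When $q_*\le1/2$, which includes Brownian motion, local polynomials of order $\lfloor\log n\rfloor$ attain it without knowledge of the covariance or of the missingness mechanism.

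Several questions remain. We have not determined the factors $n^{o(1)}$. The estimator needs a lower bound on the radius of analyticity, and for the hazard it also needs $b$ and $\eta_0$. The program (3) involves tensor norms, and we claim no efficient algorithm for it.

For $q_*>1/2$, Theorems 4.2 and 4.4 separate the known-design risk from the design-conditional risk, in the spirit of Robins and Ritov [19]. The unconditional exponent with unknown covariance and propensity is left open in that range.
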